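# A COUPLING PROOF OF THE GITTINS INDEX THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove the Gittins index theorem for semi-Markov bandits by one comparison of two policies on a common probability space. The argument uses nothing about the index beyond its definition as a supremum. It needs no induction on the states, no optimal stopping theory and no prevailing charges.

## I. INTRODUCTION

The index theorem of Gittins and Jones [GiJ74] has been proved in many ways. Interchange proofs, such as those of Varaiya, Walrand and Buyukkoc [VWB85] and Weiss [Wei88], reorder the plays of a policy and estimate the change in discounted reward. Whittle [Whi80] constructs the value function, and Bertsimas and Niño-Mora [BeN96] use linear programming duality. The simplest proofs known to us are those of Weber [Web92], who charges each bandit the running minimum of its index, and Tsitsiklis [Tsi94], who eliminates the states one by one. Scully and Terenin [ScT25] give a recent comparison of proofs.

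The proof below rewrites the discounted reward as the mean of a single prize, awarded at the first "fatal" play. Moving some plays to the front of a policy then leaves the prize unchanged unless one of them is fatal. On that event, the definition of the index gives the required inequality.

The ingredients are known. The reordering is that of [VWB85], which is the closest earlier proof; [Tsi94] applies it to a single play. Reading discounting as random termination is classical, and Sonin [Son08] expresses the index as reward per probability of termination. Games that end when one bandit halts are studied by Dumitriu, Tetali and Winkler [DTW03] and by Cowan, Katehakis and Ross [CKR23]. The latter also use payoffs collected at halting, and obtain a stopping time for one bandit by fixing the histories of the others. What we believe to be new is the combination, in which the estimates of the interchange argument disappear.

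Section II states the model, proves the theorem, and checks that the index agrees with that of [Tsi94]. Section III compares the proof with earlier ones and records two by-products.

## II. THE MULTI-ARMED BANDIT MODEL

Bandits $1,\dots,n$ have disjoint finite state spaces. One bandit is played at a time while the others stay frozen. A play at state $x$ produces an *outcome*, consisting of a reward $R(x)$ received when the play starts, a duration $T(x)$, and the next state of that bandit. Given the past, the law of the outcome depends only on $x$. We assume that $E|R(x)|<\infty$ and $P(T(x)>0)>0$. Durations may be infinite, and outcomes may include further observations.

A *policy* chooses each play as a function of the initial states and the earlier outcomes. (Randomized policies are mixtures of these and can do no better.) Let the $k$th play be made at state $s_k$, start at time $t_k$ and earn $R_k$, with $t_1=0$. For a discount rate $\beta>0$, a policy $\pi$ is *optimal* if it maximizes

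$$J(\pi)=E\Big[\sum_{k\ge1}R_ke^{-\beta t_k}\Big]$$

from all initial states. Define

$$q(x)=E\big[1-e^{-\beta T(x)}\big]>0,\qquad r(x)=\frac{\beta E[R(x)]}{q(x)}.$$

Since $E[e^{-\beta t_{k+1}}]\le(1-\min_x q(x))^k$, the series above converges absolutely and $J$ is uniformly bounded.

A *stopping time* is a number of plays $\tau\in\{0,1,\dots,\infty\}$ such that the event $\{\tau\ge k\}$ is determined by the first $k-1$ outcomes. The *Gittins index* of a state $x$ is

$$\gamma(x)=\sup_{\tau\ge1}\frac{E\big[\sum_{k=1}^{\tau}R_ke^{-\beta t_k}\big]}{E\big[\int_0^{t_{\tau+1}}e^{-\beta t}\,dt\big]},\tag{2.1}$$

where the bandit containing $x$ starts at $x$ and is played alone. Thus $\gamma(x)$ depends only on that bandit.

We first remove the discounting. Given the outcomes, mark the plays independently, calling a play of duration $T$ *fatal* with probability $1-e^{-\beta T}$. Policies do not see the marks and continue to play forever. Let the $N$th play be the first fatal one, and call $Y=r(s_N)$ the *prize*. We write $E[Z;A]$ for $E[Z\mathbf 1_A]$.

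Given the first $k-1$ outcomes, the event $\{N=k\}$ has probability $e^{-\beta t_k}q(s_k)$. Hence, for any policy and any stopping time $\tau$,

$$E[Y;\,N\le\tau]=E\Big[\sum_{k=1}^{\tau}e^{-\beta t_k}q(s_k)r(s_k)\Big]=\beta E\Big[\sum_{k=1}^{\tau}R_ke^{-\beta t_k}\Big].$$

Also $P(N\le\tau)=E[1-e^{-\beta t_{\tau+1}}]=\beta E\big[\int_0^{t_{\tau+1}}e^{-\beta t}dt\big]$, and $N$ is almost surely finite. Therefore

$$\beta J(\pi)=E[Y],\qquad \gamma(x)=\sup_{\tau\ge1}E[Y\mid N\le\tau].\tag{2.2}$$

In particular, if a bandit is played alone from a state of index at most $\lambda$, then

$$E[Y-\lambda;\,N\le\sigma]\le0\quad\text{for every stopping time }\sigma.\tag{2.3}$$

(Either $\sigma\ge1$ always, or $\sigma=0$ always and the event is empty.)

**Theorem 2.1:** Every policy that always plays a bandit whose current state has the largest index is optimal, however ties are broken.

**Proof:** We begin with the first play.

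**Lemma 2.1:** Suppose that bandit $i$ has the largest initial index, $\lambda$. For every policy $\pi$ and every $\epsilon>0$, some policy $\pi'$ that begins with bandit $i$ satisfies $\beta J(\pi')\ge\beta J(\pi)-\epsilon$.

**Proof:** For each bandit, independently, draw in advance the list of its successive outcomes and their marks. All policies will read from these same lists. Let $N_j$ and $Y_j$ be the position and the prize of the first fatal play in list $j$. By (2.2), bandit $i$ has a stopping time $\tau\ge1$ such that

$$E[Y_i\mid D]\ge\lambda-\epsilon,\qquad\text{where } D=\{N_i\le\tau\}.$$

Let $\pi'$ make the first $\tau$ plays of bandit $i$ and then make the plays of $\pi$ in order, omitting those already made. This is a policy, because it has seen the outcomes of the omitted plays and can therefore simulate $\pi$. Let $Y$ and $Y'$ be the prizes under $\pi$ and $\pi'$.

Outside $D$, none of the first $\tau$ plays of bandit $i$ is fatal. The two policies then have the same first fatal play, so $Y'=Y$. On $D$ we have $Y'=Y_i$. Thus

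$$\beta J(\pi')-\beta J(\pi)=E[Y_i-\lambda;\,D]-E[Y-\lambda;\,D].\tag{2.4}$$

The first expectation is at least $-\epsilon$. The second equals $\sum_jE[Y_j-\lambda;\,D\cap A_j]$, where $A_j$ is the event that the first fatal play of $\pi$ belongs to bandit $j$. It remains to show that no term of this sum is positive.

Fix $j$ and condition on all the other lists, marks included. This does not change the law of list $j$. Let $\sigma_j$ count the plays of bandit $j$ under $\pi$ that are not preceded by a fatal play of another bandit, so that $A_j=\{N_j\le\sigma_j\}$. With the other lists fixed, the first $k-1$ outcomes of bandit $j$ determine everything that $\pi$ does before its $k$th play of that bandit. Hence $\sigma_j$ is a stopping time for bandit $j$.

If $j=i$, then $D\cap A_j=\{N_j\le\min(\tau,\sigma_j)\}$. If $j\ne i$, the fixed lists determine whether $D$ occurs, so $D\cap A_j$ is either empty or $\{N_j\le\sigma_j\}$. Since bandit $j$ has initial index at most $\lambda$, (2.3) applies in every case. Averaging over the other lists gives $E[Y_j-\lambda;\,D\cap A_j]\le0$. **q.e.d.**

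Let $V(z)$ be the supremum of $J$ over all policies, starting from the vector of states $z=(x_1,\dots,x_n)$. Suppose that $x_i$ has the largest index. By the lemma, the supremum may be restricted to policies that begin with bandit $i$. Conditioning on the first outcome gives

$$V(z)\le E\big[R(x_i)+e^{-\beta T(x_i)}V(z')\big],$$

where $z'$ is the vector of states after that play. Let $\pi^*$ be a policy as in the theorem, and let $z_k$ be the vector of states before its $k$th play. Applying the inequality to each of its first $m$ plays, we obtain

$$V(z_1)\le E\Big[\sum_{k=1}^mR_ke^{-\beta t_k}\Big]+E\big[e^{-\beta t_{m+1}}V(z_{m+1})\big].$$

The last term tends to zero because $V$ is bounded. Hence $V(z_1)\le J(\pi^*)$. **Q.E.D.**

In particular, fix any ranking of the states in which a larger index gives a higher rank. The *priority rule* that always plays the highest-ranked current state is optimal.

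This completes the proof of the index theorem. In [Tsi94], however, the index is defined by the following procedure rather than by (2.1). To recover that formulation too, we check that the definitions agree.

**Index Algorithm** [Tsi94]**:** Repeat these steps until no states remain.

a) Choose a remaining state $s^*$ with the largest value of $r$, and assign it the number $r(s^*)$.

b) If $s^*$ is the last state of its bandit, discard the bandit. Otherwise delete $s^*$ by merging each play of that bandit at a state $x\ne s^*$ with the run of plays at $s^*$ that follows it. The merged play has their total duration and their total reward, discounted to its start. Recompute $r$ for these merged plays.

We let the outcome of a merged play record the outcomes of its parts. If the run never ends, the duration is almost surely infinite and the next state is immaterial. The reduced bandit again satisfies the assumptions of our model.

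**Theorem 2.2:** The algorithm assigns the number $\gamma(x)$ to every state $x$. Consequently, every priority rule that ranks larger assigned numbers higher is optimal.

**Proof:** No prize exceeds $r(s^*)$, and a fatal play at $s^*$ gives exactly this prize. Taking $\tau=1$ in (2.2) therefore shows that $\gamma(s^*)=r(s^*)$. It now suffices to show that step (b) preserves the index of each other state $x$ of the same bandit.

Start at $x$, and prolong a stopping time $\tau\ge1$ to $\hat\tau$ by continuing for as long as the state is $s^*$. On $\{\tau<N\le\hat\tau\}$ the prize has its largest possible value, so

$$E[Y\mid N\le\hat\tau]\ge E[Y\mid N\le\tau].$$

The supremum defining $\gamma(x)$ may thus be restricted to stopping times that never stop at $s^*$. These correspond to the stopping times of the reduced bandit, and merging plays changes neither the numerator nor the denominator in (2.1). **Q.E.D.**

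## III. DISCUSSION

Written in full, Weber's proof [Web92] has four parts:

1. It solves the stopping problem in (2.1), showing that one should play until the index falls below its initial value.
2. It cuts each bandit's history into rounds, using the running minimum of the index as a prevailing charge.
3. It bounds expected rewards by expected charges under every interleaving of the bandits, and proves equality for the index policy.
4. It applies a rearrangement inequality to the charges.

Of these, our proof retains only the bound in the third part, for one constant $\lambda$ and without the equality case. We never ask whether the supremum in (2.1) is attained, and Lemma 2.1 involves only the indices of the initial states. In exchange we need the identities (2.2) and (2.4) and the routine iteration that follows the lemma.

Compared with [VWB85], we do not have to track how the reordering changes each discount factor. Compared with [Tsi94], the proof of optimality needs no reduced bandits, no induction on the number of states, and no prior knowledge that an optimal stationary policy exists. Reduced bandits appear above only because they are part of the algorithm in Theorem 2.2.

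The argument gives two further known facts at little cost. First, the proof of Theorem 2.1 uses finiteness only through the bounds $\sup_xE|R(x)|<\infty$ and $\inf_xq(x)>0$. Under these bounds it applies unchanged to countable state spaces.

Second, the theorem has a converse. Suppose that the policy $\pi$ in Lemma 2.1 begins with a bandit $j$ of index $\gamma(x_j)=\lambda-\delta<\lambda$. Then $\sigma_j\ge1$, so (2.2) bounds the $j$th term of the sum by $-\delta\,q(x_j)P(D)$. Since $P(D)\ge q(x_i)$, letting $\epsilon\to0$ in (2.4) yields

$$V(z)-J(\pi)\ge\delta\,q(x_i)\,q(x_j)/\beta>0.$$

An optimal policy must therefore begin with a bandit of largest index.

The proof relies on the independence of the lists. We do not treat the extension to branching bandits that is sketched at the end of [Tsi94].
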